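\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\MU}{\mathbf{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\MON}{\mathrm{MON}}
\newcommand{\SYM}{\mathrm{sym}}
\newcommand{\GS}{\geqslant}
\newcommand{\LS}{\leqslant}
\DeclareMathOperator{\TRACE}{tr}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\SPT}{spt}

\numberwithin{equation}{section}

\title[Sharp Angle Bound]{A Sharp Angle Bound in the Polar Cone of Sectorial Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Place equal forces at the vertices of a regular $n$-gon, each turned by the
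angle $\psi$ from the inward direction. We prove that this load is the
divergence of a matrix-valued measure with numerical range in the sector of
half-angle $\beta<\pi/2$ if and only if $|\psi|\LS(1-2/n)\beta$. More generally,
we find the smallest such angle for an explicit family of loads on every convex
polygon. This yields sharp $n$-point inequalities for nonlinear maps with
sectorial derivative.
\end{abstract}

\maketitle \tableofcontents


\section{Introduction}

Sticky particle solutions of one-dimensional pressureless gas dynamics are
obtained by projecting the free motion onto the cone of monotone maps, and the
correction made by the projection lies in the polar cone; see \cite{NS}.
Motivated by this, Cavalletti and Westdickenberg \cite{CW} identified the polar
cone in every dimension. Call a finite $\R^d$-valued measure $\F$ on $\R^d$ with
finite first moment a {\em load}. They showed that if
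\begin{equation}
\label{E:POLAR}
  \int_{\R^d} u(x)\cdot\F(dx) \LS 0
\end{equation}
for all monotone $\C^1$-maps $u$ with bounded derivative, then
\begin{equation}
\label{E:DIV}
  \F = \DIV\MU
\end{equation}
for a finite measure $\MU$, the {\em stress}, whose values are symmetric and
positive semidefinite. Bouchitt\'e, Mattei, Milton and Seppecher \cite{BMMS}
proved that a load with finitely many atoms has this form exactly when it is a
sum of pairwise attractions. The polar cone of the convex functions is
described in \cite{Lions, CLR}.

Gradients of convex functions and monotone maps are the two ends of a scale. A
matrix is {\em $\theta$-sectorial} if its complex numerical range lies in the
sector $|\arg\zeta|\LS\theta$, and we call a $\C^1$-map $\theta$-sectorial if
its derivative is so at every point. The two ends are $\theta=0$ and
$\theta=\pi/2$. For linear maps this scale is classical: by a theorem of Asplund
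\cite{Asplund}, a linear map is $\pi/n$-sectorial if and only if it is {\em
$n$-cyclically monotone}, which means that
\begin{equation}
\label{E:CYCLIC}
  \sum_{j=1}^n u(x_j)\cdot(x_j-x_{j-1}) \GS 0
  \quad\text{for all $x_1,\ldots,x_n$,}
\end{equation}
with indices modulo $n$; see also \cite{BH}. The Hahn-Banach argument of
\cite{CW} works along the scale. It shows that \eqref{E:POLAR} holds for
$\theta$-sectorial maps precisely when \eqref{E:DIV} holds with a
$\beta$-sectorial stress, where $\beta=\pi/2-\theta$; see
Proposition~\ref{P:POLAR}. The smallest admissible $\beta$ thus measures how
close a given load comes to the conclusion of \cite{CW}. The argument gives no
means of computing this angle. Pairwise attractions do not help either, since a
stress with $\beta>0$ can carry a torque.

We compute the angle for a family of loads on polygons. The simplest case is
that of $n\GS3$ unit forces at the vertices of a regular $n$-gon, each turned by
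$\psi$ from the inward direction. Testing \eqref{E:DIV} with linear maps gives
the necessary condition $|\psi|\LS\beta$. We prove that for $\beta<\pi/2$ the
exact condition is
\begin{equation}
\label{E:ANGLE}
  |\psi| \LS \Big(1-\frac{2}{n}\Big)\beta.
\end{equation}
On a triangle, the stress therefore needs three times the angle that linear maps
predict, however small the torque is.

The stresses that attain \eqref{E:ANGLE} can be built for arbitrary points in
any dimension. They show that every $\theta$-sectorial map on a convex domain,
with $0<\theta<\pi/2$, satisfies
\begin{equation}
\label{E:NPOINT}
  \sum_{j=1}^n \sum_{l=1}^{n-1}
    \frac{u(x_j)\cdot(x_j-x_{j-l})}
      {\sin\frac{(l-1)\pi+\theta}{n}\,\sin\frac{l\pi+\theta}{n}} \GS 0
  \quad\text{for all $x_1,\ldots,x_n$.}
\end{equation}
As $\theta\to0$ the term $l=1$ dominates and we recover \eqref{E:CYCLIC}. The
inequalities \eqref{E:NPOINT} characterize sectorial maps, in the way that
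\eqref{E:CYCLIC} characterizes gradients of convex functions
\cite{Rockafellar}. In dimension $d\GS2$ each of them fails for maps of any
larger angle. For $n=3$ we obtain
\begin{equation}
\label{E:THREE}
  \sum_{j=1}^3 u(x_j)\cdot(x_j-x_{j-1})
    \GS -\frac{\sin\frac{\theta}{3}}{\sin\frac{\pi-\theta}{3}}
      \sum_{j=1}^3 u(x_j)\cdot(x_j-x_{j+1}),
\end{equation}
with the best possible constant. Galichon and Ghoussoub \cite{GG} take
inequalities of the shape \eqref{E:NPOINT} as a hypothesis, called joint
$n$-monotonicity, and derive variational representations from them. We know of
no earlier work that obtains sharp inequalities of this kind from a sector
condition on the derivative of a nonlinear map.

The two endpoints $\beta\to0$ and $\beta\to\pi/2$ put limits on improvements of
\cite{CW}. At the first we find exactly how isotropic the symmetric stress of
the radial load on a regular polygon can be. For this load the bound is stronger
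than what follows from Serre's determinant inequality \cite{Serre}. At the
second we find that for $d\GS2$ and $n\GS3$, no angle $\beta<\pi/2$ suffices to
represent the polar cone of the $n$-cyclically monotone transport maps.

Both the optimal stresses and the maps that prove their optimality come from one
family of conjugate maps, made of Bessel functions on the $n$-sheeted cover of
the plane. These are analogues, for imaginary wave number, of the branched waves
of Sommerfeld \cite{Sommerfeld}. Their building blocks are multivalued solutions
of the Euclidean Dirac equation, familiar from \cite{SMJ}. To show that the maps
are injective we adapt the level set proof of the Rad\'o-Kneser-Choquet theorem;
see \cite{AN} for its version with variable coefficients.


\section{The Main Result}

For matrices we write $\langle A,B\rangle:=\TRACE(AB^\T)$, $\|A\|^2:=\langle
A,A\rangle$, and $A^\SYM:=(A+A^\T)/2$. We identify $\R^2$ with $\CC$, denote by
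$R_\alpha$ the rotation by $\alpha$, and put $J:=R_{\pi/2}$. For
$0\LS\theta\LS\pi/2$, let $\Sigma_\theta$ be the set of $\theta$-sectorial
matrices. Thus $A\in\R^{d\times d}$ belongs to $\Sigma_\theta$ if $A^\SYM$ is
positive semidefinite and
$$
  \cos\theta\,|b\cdot Aa-a\cdot Ab| \LS \sin\theta\,(a\cdot Aa+b\cdot Ab)
  \quad\text{for all $a,b\in\R^d$.}
$$
Taking $a,b$ as the columns of a matrix, we can write the last condition as
\begin{equation}
\label{E:SECTOR}
  \langle A, TR_{\pi/2-\theta}T^\T\rangle \GS 0
  \quad\text{for all $T\in\R^{d\times2}$.}
\end{equation}
The $\Sigma_\theta$ are closed convex cones that increase with $\theta$. They
are preserved by $A\mapsto TAT^\T$, also for rectangular $T$, and the identity
matrix $\boldsymbol{1}$ is an interior point if $\theta>0$. If $d=2$ and $S$ is
symmetric and positive semidefinite, then
\begin{equation}
\label{E:PLANE}
  S+kJ\in\Sigma_\theta
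  \quad\Longleftrightarrow\quad
  |k|\cos\theta \LS \sqrt{\det S}\,\sin\theta.
\end{equation}
In particular, we have $R_{\pm\theta}\in\Sigma_\theta$. Let
$$
  \MON_\theta(\R^d) := \{ u\in\C^1(\R^d;\R^d) \colon
    \text{$Du$ is bounded and $\Sigma_\theta$-valued} \}.
$$
A {\em stress of angle $\beta$} is a finite Borel measure $\MU$ on $\R^d$ with
values in $\Sigma_\beta$. For a load $\F$, equation \eqref{E:DIV} means that
\begin{equation}
\label{E:WEAK}
  \int_{\R^d} u(x)\cdot\F(dx) = -\int_{\R^d} \langle Du(x),\MU(dx)\rangle
\end{equation}
for all test functions $u$. By cutoff and dominated convergence, \eqref{E:WEAK}
then holds for all $\C^1$-maps with bounded derivative.

Fix $n\GS3$ and let $\omega:=e^{2\pi i/n}$. Sequences $x=(x_1,\ldots,x_n)$ of
points in $\R^d$ are indexed modulo $n$. For $|\beta|<\pi/2$ and
$\gamma:=\pi/2-\beta$ we define
\begin{equation}
\label{E:LAMBDA}
  (\Lambda_\beta x)_j := \sum_{l=1}^{n-1} \kappa_l\,(x_j-x_{j-l}),
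  \qquad
  \kappa_l := \frac{\sin\gamma\,\sin\frac{\pi}{n}}
    {n\,\sin\frac{(l-1)\pi+\gamma}{n}\,\sin\frac{l\pi+\gamma}{n}} > 0.
\end{equation}
At the endpoints we take the limits $(\Lambda_{\pm\pi/2}\,x)_j:=x_j-x_{j\mp1}$.

\begin{theorem}[Optimal Angle]
\label{T:MAIN}
Let $n\GS3$, $x_1,\ldots,x_n\in\R^d$, $|\beta|\LS\pi/2$, and
$$
  \F_\beta := -\sum_{j=1}^n (\Lambda_\beta x)_j\,\delta_{x_j}.
$$
\begin{enumerate}
\item There is a stress $\MU$ of angle $|\beta|$, supported in the convex hull
of the points $x_j$, such that $\F_\beta=\DIV\MU$.
\item Assume that some linear map $\R^d\longrightarrow\R^2$ sends
$x_1,\ldots,x_n$ to the consecutive vertices of a convex $n$-gon. Then for every
$\theta\in(\pi/2-|\beta|,\pi/2)$ there is a smooth $u\in\MON_\theta(\R^d)$ with
$$
  \int_{\R^d} u(x)\cdot\F_\beta(dx) > 0,
$$
and $\F_\beta$ is not the divergence of any stress of angle less than $|\beta|$.
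\end{enumerate}
\end{theorem}

A convex $n$-gon is understood to have $n$ extreme points. The assumption in (2)
holds for the vertices of any such polygon, and for any $n$ affinely independent
points. The competing stresses in (2) may have any support and may be singular.
The statements made in the introduction are the following four corollaries.

\begin{corollary}[Regular Polygons]
\label{C:REGULAR}
Let $n\GS3$, $|\psi|\LS\pi$, and $0\LS\beta<\pi/2$. The planar load
$-\sum_{j=1}^n e^{i\psi}\omega^j\delta_{\omega^j}$ is the divergence of a stress
of angle $\beta$ if and only if $|\psi|\LS(1-2/n)\beta$.
\end{corollary}

\begin{corollary}[Sectorial Maps]
\label{C:NPOINT}
Let $0<\theta<\pi/2$ and let $\Omega\subset\R^d$ be open and convex. A map
$u\in\C^1(\Omega;\R^d)$ is $\theta$-sectorial if and only if \eqref{E:NPOINT}
holds for all $n\GS3$ and all points in $\Omega$. If $d\GS2$, then for each
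$n\GS3$ and each $\theta'\in(\theta,\pi/2]$ some map in $\MON_{\theta'}(\R^d)$
violates \eqref{E:NPOINT}, and the constant in \eqref{E:THREE} is optimal on
$\MON_\theta(\R^d)$.
\end{corollary}

\begin{corollary}[Symmetric Stresses]
\label{C:DET}
Let $n\GS3$ and let $\MU$ be a symmetric positive semidefinite stress on $\R^2$
with $\DIV\MU=-\sum_{j=1}^n\omega^j\delta_{\omega^j}$. Then the density $M$ of
its absolutely continuous part satisfies
\begin{equation}
\label{E:DET}
  2\int_{\R^2}\sqrt{\det M(x)}\,dx \LS n-2.
\end{equation}
There is such a stress for which equality holds.
\end{corollary}

The trace bound of \cite{CW} gives \eqref{E:DET} with $n$ on the right-hand
side. Serre's inequality $\int\det M\,dx\LS|\DIV\MU|(\R^2)^2/4\pi$ and the
Cauchy-Schwarz inequality give $n\sqrt{|P|/\pi}=n-O(1/n)$, where $|P|$ is the
area of the polygon.

For the last corollary, let $\varrho$ be a probability measure on $\R^d$ with
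finite second moments and a smooth positive density. Following \cite{CW}, we
call $f\in L^2(\R^d,\varrho)$ $n$-cyclically monotone if the support of
$(\mathrm{id},f)\#\varrho$ is an $n$-cyclically monotone set. Let
$\mathscr{K}_n^\perp\subset L^2(\R^d,\varrho)$ be the polar cone of these maps.

\begin{corollary}[Cyclic Monotonicity]
\label{C:CYCLIC}
Let $d\GS2$ and $3\LS n<\infty$. For every $\beta<\pi/2$ there is a smooth,
compactly supported $g\in\mathscr{K}_n^\perp$ such that $g\varrho$ is not the
divergence of a stress of angle $\beta$. There is no closed convex cone $C$ of
matrices such that $\mathscr{K}_n^\perp$ consists exactly of those $g$ for which
$g\varrho$ is the divergence of a finite $C$-valued measure.
\end{corollary}

We do not determine the optimal angle of a general load with $n$ atoms. In
particular, we leave open whether $\MU(\R^d)\in\Sigma_{(1-2/n)\beta}$ for every
stress of angle $\beta<\pi/2$ whose divergence is such a load.


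\subsection{Sectorial Stresses}

We first record the duality between sectorial maps and stresses. Step~2 below is
the argument of \cite{CW}, with a different cone.

\begin{proposition}
\label{P:POLAR}
Let $0<\theta<\pi/2$ and $\beta=\pi/2-\theta$. A load satisfies \eqref{E:POLAR}
for all $u\in\MON_\theta(\R^d)$ if and only if it is the divergence of a stress
of angle $\beta$.
\end{proposition}

\begin{proof}
{\bf Step~1.} We show that $\Sigma_\beta$ is the dual cone of $\Sigma_\theta$.
It contains the dual cone by \eqref{E:SECTOR}, because $TR_\theta T^\T$ and
$a\otimes a$ lie in $\Sigma_\theta$. Conversely, let $A\in\Sigma_\theta$ and
$B\in\Sigma_\beta$. If $d=2$, write $A=S+kJ$ and $B=S'+k'J$. Then
\eqref{E:PLANE} gives
$$
  \langle A,B\rangle \GS 2\sqrt{\det S\,\det S'}-2|kk'| \GS 0.
$$
For general $d$ we may assume by approximation that $A^\SYM$ is invertible. By
the normal form of antisymmetric matrices, $A$ is then congruent to a block
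diagonal matrix with blocks of size at most two. Hence $A$ is a sum of matrices
$TA'T^\T$ with $A'\in\Sigma_\theta$ of size two, and $\langle
TA'T^\T,B\rangle=\langle A',T^\T BT\rangle\GS0$.
\medskip

{\bf Step~2.} The ``if'' part follows from Step~1 and \eqref{E:WEAK}. For the
converse we use \cite[Proposition~2.2]{CW}: if a subspace $L$ of an ordered
Banach space $E$ contains an interior point of the positive cone, then every
positive linear form on $L$ has a positive continuous extension to $E$. Let $E$
be the space of continuous matrix fields with a limit at infinity, ordered by
the $\Sigma_\theta$-valued fields, and let $L$ consist of the fields $Du$ in
$E$. It contains the interior point $\boldsymbol{1}$. Since constant maps belong
to $\MON_\theta(\R^d)$, the form $Du\mapsto-\int u\cdot\F$ is well-defined, and
it is positive by \eqref{E:POLAR}. On compactly supported fields, its extension
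is represented by a finite measure with values in the dual cone $\Sigma_\beta$.
\end{proof}


\subsection{Conjugate Maps}

We expand sequences as $x_j=\sum_{k=0}^{n-1}\hat{x}_k\omega^{jk}$. A circulant
operator has {\em symbol} $\mu_k$ if it multiplies $\hat{x}_k$ by $\mu_k$. With
$\gamma=\pi/2-\beta$, the symbol of $\Lambda_\beta$ is
\begin{equation}
\label{E:SYMBOL}
  \mu_k = e^{i(2k/n-1)\gamma}(1-\omega^{-k})
    = 2\sin\frac{\pi k}{n}\;e^{i(1-2k/n)\beta},
  \qquad 0\LS k\LS n-1.
\end{equation}
This is clear for $|\beta|=\pi/2$. Otherwise a geometric sum gives
$$
  \sum_{k=0}^{n-1} e^{i(2k/n-1)\gamma}\omega^{kl}
    = \sin\gamma\,\Big(\cot\frac{l\pi+\gamma}{n}-i\Big).
$$
Therefore $\frac1n\sum_k\mu_k\omega^{kl}=-\kappa_l$ for $1\LS l\LS n-1$, which
together with $\mu_0=0$ proves \eqref{E:SYMBOL}. Replacing $k$ by $n-k$, we see
that reversing the order of the points exchanges $\Lambda_\beta$ and
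$\Lambda_{-\beta}$.

Let $y^\beta$ be the image of $x$ under the operator with symbol $1$ for $k=0$
and $e^{i(2k/n-1)\gamma}$ for $1\LS k\LS n-1$. This operator is real and
orthogonal, and
\begin{equation}
\label{E:DIFF}
  y^\beta_j-y^\beta_{j-1} = (\Lambda_\beta x)_j.
\end{equation}

Our maps are defined on the plane $\CC$, with area element $dA$. We use the
coordinates $z=r^{1/n}e^{i\varphi/n}$, where $\varphi$ is taken modulo $2\pi n$,
so that $w:=z^n=re^{i\varphi}$. Let
$$
  I_j := [2\pi j,2\pi(j+1)],
  \qquad
  g_r(\varphi) := \sqrt{\frac{r}{2\pi}}\,e^{-r(1+\cos\varphi)}.
$$
As $r\to\infty$, the measures $g_r\,d\varphi$ on $I_j$ converge weakly to the
unit mass at $(2j+1)\pi$. We say that a smooth map $X\colon\CC\longrightarrow
\R^d$ {\em spans} the sequence $x$ if
\begin{equation}
\label{E:SPAN}
  X(r,2\pi j)\to x_j,
  \qquad
  \int_{I_j} \big|\partial_\varphi X(r,\varphi)
    -g_r(\varphi)(x_{j+1}-x_j)\big|\,d\varphi \to 0
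\end{equation}
for all $j$, as $r\to\infty$. In this case, uniformly in $\varphi\in I_j$,
\begin{equation}
\label{E:LOOP}
  X(r,\varphi) = x_j+\Big(\int_{2\pi j}^\varphi g_r\Big)(x_{j+1}-x_j)+o(1).
\end{equation}
So $X$ is bounded, and the loop $X(r,\cdot)$ is uniformly close to a
parametrization of the closed polygonal line through the $x_j$. Moreover,
\begin{equation}
\label{E:PLATEAU}
  X(r,\cdot)\to x_j
  \quad\text{locally uniformly on $\big((2j-1)\pi,(2j+1)\pi\big)$.}
\end{equation}
Suppose that $V$ is a bounded continuous map and that $V(r,\cdot)$ converges to
a constant $v_j$, uniformly near $(2j+1)\pi$, for each $j$. Then \eqref{E:SPAN}
and \eqref{E:LOOP} give
\begin{equation}
\label{E:LIMIT}
  \int_0^{2\pi n} \chi(X)\,V\otimes\partial_\varphi X\,d\varphi
  \to \sum_{j=1}^n v_j\otimes(x_{j+1}-x_j)
    \int_0^1\chi\big((1-t)x_j+tx_{j+1}\big)\,dt
\end{equation}
for every continuous function $\chi$.

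\begin{proposition}
\label{P:CONJ}
For every sequence $x$ in $\R^d$ there are real-analytic maps $X$ and $Y^\beta$,
$|\beta|<\pi/2$, from $\CC$ to $\R^d$ with the following properties. They depend
linearly on $x$. The map $X$ spans $x$, and $(r,\varphi)\mapsto
Y^\beta(r,\varphi+2\gamma)$ spans $y^\beta$, where $\gamma=\pi/2-\beta$.
Finally,
\begin{equation}
\label{E:CONJ}
  DY^\beta J = p_\beta\,DX\,R_\beta,
  \qquad
  p_\beta(z) := \exp\RE\big((1+e^{2i\beta})z^n\big).
\end{equation}
\end{proposition}

\begin{proof}
We use three facts about the modified Bessel functions $K_\mu$ with $0<\mu<1$;
see \cite[Chapter~10]{NIST}. First, $r^\mu K_\mu(r)=f_1(r^2)+r^{2\mu}f_2(r^2)$
with entire functions $f_1,f_2$. The other two are
\begin{equation}
\label{E:BESSEL}
  K_\mu'+\frac{\mu}{r}K_\mu = -K_{1-\mu},
  \qquad
  K_\mu(r) = \sqrt{\frac{\pi}{2r}}\,e^{-r}\big(1+O(1/r)\big)
  \quad\text{as $r\to\infty$.}
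\end{equation}

{\bf Step~1.} For $1\LS k\LS n-1$ and $\nu:=k/n$ put
$$
  a := K_{1-\nu}(r)e^{i(\nu-1)\varphi},
  \qquad
  b := K_\nu(r)e^{i\nu\varphi}.
$$
Since $2\partial_{\bar w}=e^{i\varphi}(\partial_r+\frac{i}{r}\partial_\varphi)$,
the recurrence in \eqref{E:BESSEL} says that $2\partial_{\bar w}a=-b$ and
$2\partial_wb=-a$. Consequently, both $\partial_{\bar w}(e^{-\RE w}a)$ and
$\partial_w(e^{-\RE w}b)$ are equal to $-\frac12e^{-\RE w}(a+b)$, and the form
\begin{equation}
\label{E:FORM}
  \eta_k := \frac{\sin\pi\nu}{\pi}\,e^{-r\cos\varphi}\,(a\,dw+b\,d\bar{w})
\end{equation}
is closed for $z\neq0$. In terms of $z$ we have
$$
  a\,dw = n\,r^{1-\nu}K_{1-\nu}(r)\,z^{k-1}\,dz,
  \qquad
  b\,d\bar{w} = n\,r^\nu K_\nu(r)\,\bar{z}^{\,n-k-1}\,d\bar{z}.
$$
As $r^2$, $r^{2\nu}$ and $r^{2-2\nu}$ are integer powers of $|z|^2$, the form
$\eta_k$ is real-analytic on all of $\CC$. Let $Z_k$ be its primitive with
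$Z_k(0)=0$. Then $Z_{n-k}=\bar{Z}_k$ and
$Z_k(r,\varphi+2\pi)=\omega^kZ_k(r,\varphi)$, because the forms have these
symmetries.
\medskip

{\bf Step~2.} From \eqref{E:FORM} and \eqref{E:BESSEL} we obtain, uniformly in
$\varphi$,
\begin{align*}
  \partial_\varphi Z_k
    &= \frac{\sin\pi\nu}{\pi}\,ir\,e^{-r\cos\varphi}
      \big(K_{1-\nu}(r)e^{i\nu\varphi}-K_\nu(r)e^{i(\nu-1)\varphi}\big)
\\
    &= g_r(\varphi)\big(i\sin(\pi\nu)\,e^{i\nu\varphi}(1-e^{-i\varphi})
      +O(1/r)\big).
\end{align*}
At $\varphi=(2j+1)\pi$ the leading term in the last bracket equals
$\omega^{(j+1)k}-\omega^{jk}$. Integration over $I_0$ gives
$(\omega^k-1)Z_k(r,0)\to\omega^k-1$, hence $Z_k(r,2\pi j)\to\omega^{jk}$. Thus
$Z_k$ spans the sequence $(\omega^{jk})_j$. It follows that
$$
  X := \hat{x}_0+\sum_{k=1}^{n-1}\hat{x}_kZ_k
$$
is real and spans $x$.
\medskip

{\bf Step~3.} Define
$$
  Z_k^\beta(r,\varphi) := e^{i(2\nu-1)\gamma}Z_k(r,\varphi-2\gamma),
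  \qquad
  Y^\beta := \hat{x}_0+\sum_{k=1}^{n-1}\hat{x}_kZ_k^\beta.
$$
Then $Y^\beta(r,\varphi+2\gamma)$ is the map that Step~2 assigns to $y^\beta$.
The substitution $\varphi\mapsto\varphi-2\gamma$ multiplies $a\,dw$ by
$e^{-2i\nu\gamma}$ and $b\,d\bar{w}$ by $e^{-2i(\nu-1)\gamma}$. Therefore
$$
  dZ_k^\beta = \frac{\sin\pi\nu}{\pi}\,e^{-r\cos(\varphi-2\gamma)}
    \big(e^{-i\gamma}a\,dw+e^{i\gamma}b\,d\bar{w}\big).
$$
Since $p_\beta=e^{r\cos\varphi-r\cos(\varphi-2\gamma)}$, this means that
$DZ_k^\beta=p_\beta\,DZ_k\,R_{-\gamma}$. Multiplying by $J$ from the right and
summing over $k$, we get \eqref{E:CONJ}.
\end{proof}

Take the curl of $DY^0=p_0\,DX\,J^{-1}$. We find that for each $e\in\R^d$ the
function $h:=e\cdot X$ solves
\begin{equation}
\label{E:PDE}
  \DIV(p_0\nabla h)=0
  \quad\text{in $\CC$.}
\end{equation}
By the maximum principle and \eqref{E:LOOP}, the values of $X$ lie in the convex
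hull of the points $x_j$.


\subsection{Extremal Maps}

We now turn the conjugate maps into test functions. In this subsection, $x$ is
the sequence of vertices of a closed convex $n$-gon $P\subset\R^2$, in
counterclockwise order, and $P^\circ$ is the interior of $P$. Choose a smooth
function $q$ with $q=0$ on $(-\infty,0]$ and $0<q''\LS1$ on $(0,\infty)$, and
let
\begin{equation}
\label{E:PHI}
  \Phi(\xi) := \int_{|e|=1} q\big(e\cdot\xi-\max_j e\cdot x_j\big)\,de.
\end{equation}
The function $\Phi$ is smooth and convex, and vanishes on $P$ with all its
derivatives. Its Hessian is bounded, and positive definite outside $P$.

\begin{proposition}
\label{P:EXTREMAL}
The map $X$ is a diffeomorphism from $\CC$ onto $P^\circ$ with $\det DX>0$. For
every $0<\theta<\pi/2$ there are smooth maps $u_m\in\MON_\theta(\R^2)$ such
that, as $m\to\infty$,
\begin{alignat}{2}
  u_m(x_j) &\to Jy_j^\theta
  &\quad&\text{for all $j$,}
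\label{E:VALUES}\\
  \sqrt{\det(Du_m^\SYM)} &\to \cos\theta\;p_\theta\circ X^{-1}
  &&\text{pointwise in $P^\circ$.}
\label{E:INSIDE}
\end{alignat}
\end{proposition}

\begin{proof}
{\bf Step~1.} We claim that $\det DX$ has no zeros. Otherwise $h=e\cdot X$ has a
critical point $z_0$ for some unit vector $e$. Put $h_0:=h(z_0)$. The function
$h$ is analytic and not constant. By \eqref{E:PDE}, the lowest order term of
$h-h_0$ at $z_0$ is a harmonic polynomial, of degree at least two. Hence there
are four short segments issuing from $z_0$, in cyclic order, on which $h-h_0$
has the signs $+,-,+,-$. Let $\delta>0$ be the least value of $|h-h_0|$ at their
outer endpoints.

Let $B$ be any closed disc around the origin that contains the segments in its
interior, and let $W_i$ be the component of $B\cap\{h\neq h_0\}$ that meets the
$i$th segment. By the maximum principle, $W_i$ contains a point $z_i\in\partial
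B$ with $|h(z_i)-h_0|\GS\delta$. If $W_1=W_3$, then a Jordan curve in
$W_1\cup\{z_0\}$ would enclose $W_2$ or $W_4$, which is impossible since both
reach $\partial B$. Likewise $W_2\neq W_4$. So $z_0$ is joined to the points
$z_i$ by four arcs that start along the segments and meet only at $z_0$. The
$z_i$ therefore lie on $\partial B$ in cyclic order.

On $\partial B$, the function $h$ thus takes every value in
$(h_0-\delta,h_0+\delta)$ at least four times, and every value strictly between
its extremes at least twice. Hence
$$
  \int_0^{2\pi n}|\partial_\varphi h(r,\varphi)|\,d\varphi
    \GS 2\Big(\max_\varphi h(r,\varphi)-\min_\varphi h(r,\varphi)\Big)+4\delta
$$
for all large $r$. Letting $r\to\infty$ and using \eqref{E:SPAN}, we get
$$
  \sum_{j=1}^n|e\cdot(x_{j+1}-x_j)|
    \GS 2\big(\max_j e\cdot x_j-\min_j e\cdot x_j\big)+4\delta.
$$
For a convex polygon the left-hand side equals twice the width in direction $e$.
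This is a contradiction.

So $\det DX$ has a constant sign. By \eqref{E:LOOP}, the winding number of
$X(r,\cdot)$ around a given point is, for large $r$, equal to one if the point
is in $P^\circ$ and equal to zero if it is outside $P$. The degree formula shows
that $\det DX>0$, that each point of $P^\circ$ has exactly one preimage, and
that points outside $P$ have none. Since $X$ is open, its image is $P^\circ$.
\medskip

{\bf Step~2.} Define the bounded smooth map $u:=JY^\theta\circ X^{-1}$ on
$P^\circ$. From \eqref{E:CONJ} and $DX^\T J\,DX=(\det DX)J$ we obtain
\begin{equation}
\label{E:DU}
  DX^\T\,Du(X)\,DX = DX^\T J\,DY^\theta = p_\theta\,(\det DX)\,R_\theta.
\end{equation}
Thus $Du\in\Sigma_\theta$ and $\sqrt{\det(Du^\SYM)}=\cos\theta\;p_\theta\circ
X^{-1}$.

Next we identify the boundary values of $u$. Let $\gamma=\pi/2-\theta$. By
\eqref{E:PLATEAU}, the map $Y^\theta(r,\cdot)$ converges to $y_j^\theta$ locally
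uniformly on the set $|\varphi-2\pi j-2\gamma|<\pi$, which contains $(2j+1)\pi$.
We apply the Gauss-Green formula to $\chi u$, with $\chi\in\C^1(\R^2)$, on the
images under $X$ of large discs. The boundary terms converge by
\eqref{E:LIMIT}, with $V=JY^\theta$. The choice $\chi=1$ shows that the
nonnegative function $\TRACE Du$ is integrable on $P^\circ$. By \eqref{E:PLANE},
so is $\|Du\|$. For general $\chi$ we conclude that
\begin{equation}
\label{E:GREEN}
  \int_{P^\circ}(\chi\,Du+u\otimes\nabla\chi)\,dx
    = \sum_{j=1}^n Jy_j^\theta\otimes N_j\int_{E_j}\chi\,d\mathcal{H}^1,
\end{equation}
where $E_j:=[x_j,x_{j+1}]$ and $N_j$ is the outer unit normal of this edge.
\medskip

{\bf Step~3.} We extend $u$ across $\partial P$. Let $d_j:=(\Lambda_\theta
x)_j$. Since $P$ is convex and all weights in \eqref{E:LAMBDA} are positive, we
have $d_j\cdot N_{j-1}>0$ and $d_j\cdot N_j>0$. For small $s>0$ the points
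$x_j+sd_j$ are therefore the vertices of a convex polygon $P'$ that contains $P$
in its interior. The segments $S_j:=[x_j,x_j+sd_j]$ cut $P'\setminus P$ into
quadrilaterals $Q_j$, with $Q_j$ adjacent to $E_j$. We set $u:=Jy_j^\theta$ on
$Q_j$.

By \eqref{E:GREEN}, the edges $E_j$ do not contribute to the distributional
derivative of $u$. The unit normal of $S_j$ that points from $Q_{j-1}$ into
$Q_j$ is $\tau_j:=Jd_j/|d_j|$, and by \eqref{E:DIFF} the jump of $u$ in this
direction is $Jd_j=|d_j|\tau_j$. In the interior of $P'$, the derivative of $u$
is therefore the measure
$$
  Du\,dx|_{P^\circ}+\sum_{j=1}^n|d_j|\,\tau_j\otimes\tau_j\,\mathcal{H}^1|_{S_j},
$$
which has values in $\Sigma_\theta$.
\medskip

{\bf Step~4.} The map $u$ jumps at the vertices. To select the values
\eqref{E:VALUES}, we move the polygon slightly. Near $x_j$, the quadrilateral
$Q_j$ coincides with the cone at $x_j$ spanned by $d_j$ and $x_{j+1}-x_j$. Put
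$$
  x_j^t := x_j-t(d_j+x_{j+1}-x_j).
$$
For small $t>0$ these are again the vertices of a convex $n$-gon, and Steps~1--3
apply with the same $s$. They produce a map $u^t$ on a neighborhood of $P$. By
continuity of the quadrilaterals in $t$, the point $x_j$ lies in the interior of
the new $j$th quadrilateral. So $u^t$ is constant near $x_j$, and this constant
tends to $Jy_j^\theta$ as $t\to0$. Since $X$ and $Y^\theta$ depend linearly on
the vertices, the inverse function theorem also gives $u^t\to u$ in $\C^1$ on
compact subsets of $P^\circ$. We choose $t_m\to0$ and mollify $u^{t_m}$ on a
sufficiently small scale. The resulting maps $\tilde{u}_m$ are smooth and
$\theta$-sectorial on neighborhoods of $P$, and they satisfy \eqref{E:VALUES}
and \eqref{E:INSIDE}.

Finally, let $\chi_m$ be a smooth cutoff function that equals one near $P$ and
has compact support in the domain of $\tilde{u}_m$. Define
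$$
  u_m := \chi_m\tilde{u}_m+\lambda_m\nabla\Phi.
$$
On the compact set $\SPT\chi_m\cap\SPT(1-\chi_m)$ we have $D^2\Phi\GS
c\boldsymbol{1}$ for some $c>0$. Since $\boldsymbol{1}$ is an interior point of
$\Sigma_\theta$, we get $Du_m\in\Sigma_\theta$ there if $\lambda_m$ is large.
Outside this set $\chi_m$ is locally equal to zero or one, and
$Du_m\in\Sigma_\theta$ is clear. Thus $u_m\in\MON_\theta(\R^2)$, and
$u_m=\tilde{u}_m$ on $P$.
\end{proof}


\subsection{Proof of Theorem~\ref{T:MAIN}}

{\bf Step~1.} Let $|\beta|<\pi/2$ and $u\in\C^1(\R^d;\R^d)$. On the disc
$B_r:=\{|z|^n\LS r\}$, Stokes' theorem and \eqref{E:CONJ} give
\begin{align*}
  \int_0^{2\pi n} u(X)\cdot\partial_\varphi Y^\beta\,d\varphi
    &= \int_{B_r}\langle Du(X),DY^\beta J\,DX^\T\rangle\,dA
\\
    &= \int_{B_r}\langle Du(X),p_\beta\,DX\,R_\beta\,DX^\T\rangle\,dA.
\end{align*}
As $r\to\infty$, the map $Y^\beta(r,\cdot)$ passes from $y_{j-1}^\beta$ to
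$y_j^\beta$ at $\varphi=(2j-1)\pi+2\gamma$. Because $0<\gamma<\pi$, this point
lies in the interval of \eqref{E:PLATEAU}, on which $X\to x_j$. We apply
\eqref{E:LIMIT} to the map $Y^\beta(r,\varphi+2\gamma)$, with $\chi=1$ and
$V=u(X(r,\varphi+2\gamma))$. By \eqref{E:DIFF}, the left-hand side above
converges to $\sum_ju(x_j)\cdot(\Lambda_\beta x)_j$.

For $u=\mathrm{id}$ the last integrand is $\cos\beta\,p_\beta\|DX\|^2$, so this
function is integrable on $\CC$. Therefore the push-forward
\begin{equation}
\label{E:STRESS}
  \MU_\beta := X\#\big(p_\beta\,DX\,R_\beta\,DX^\T\,dA\big)
\end{equation}
is a finite measure, and $\DIV\MU_\beta=\F_\beta$. It has values in
$\Sigma_{|\beta|}$ and is supported in the convex hull of the $x_j$.

For $\beta=\pi/2$, put $e_j:=x_j-x_{j-1}$ and integrate by parts to get
$$
  u(x_j)\cdot e_j = \int_0^1 u(x_{j-1}+te_j)\cdot e_j\,dt
    + \int_0^1 t\,\langle Du(x_{j-1}+te_j),e_j\otimes e_j\rangle\,dt.
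$$
The first terms add up to the circulation of $u$. By Stokes' theorem on the
triangles with vertices $x_1,x_j,x_{j+1}$, this is the pairing of $Du$ with an
antisymmetric measure. The second terms come from a positive semidefinite
measure. Both measures have values in $\Sigma_{\pi/2}$. The case $\beta=-\pi/2$
follows by reversing the order of the points. This proves (1).
\medskip

{\bf Step~2.} In (2) there is nothing to prove if $\beta=0$. After reversing the
order of the points if necessary, we may consider $\F_{-\beta}$ with
$0<\beta\LS\pi/2$. Let $T\colon\R^d\longrightarrow\R^2$ be the linear map from
the assumption. Composing it with a reflection, we can arrange that the polygon
is counterclockwise. If $u\in\MON_\theta(\R^2)$, then $T^\T u\circ
T\in\MON_\theta(\R^d)$. As $T$ commutes with $\Lambda_{-\beta}$, it suffices to
find $u$ in the setting of Proposition~\ref{P:EXTREMAL}.

Let $\varepsilon:=\theta+\beta-\pi/2\in(0,\pi/2)$. The adjoint of the operator
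$x\mapsto y^\theta$ has symbol $e^{i(1-2k/n)(\pi/2-\theta)}$ for $k\neq0$. By
\eqref{E:SYMBOL}, its product with $\Lambda_{-\beta}$ is
$\Lambda_{-\varepsilon}$. Hence \eqref{E:VALUES} gives
$$
  \lim_{m\to\infty}\int_{\R^2}u_m(\xi)\cdot\F_{-\beta}(d\xi)
    = -\sum_{j=1}^n Jy_j^\theta\cdot(\Lambda_{-\beta}x)_j
    = -\sum_{j=1}^n Jx_j\cdot(\Lambda_{-\varepsilon}x)_j.
$$
To evaluate the last sum, we test $\F_{-\varepsilon}=\DIV\MU_{-\varepsilon}$
with the linear map $J$. By \eqref{E:STRESS}, the limit equals
$$
  -\int_\CC p_{-\varepsilon}\,\langle DX^\T J\,DX,R_{-\varepsilon}\rangle\,dA
    = 2\sin\varepsilon\int_\CC p_{-\varepsilon}\det DX\,dA > 0.
$$
So $u=u_m$ has the required property for large $m$. A stress of angle less than
$\beta$ is also a stress of some angle $\beta'\in(0,\beta)$. With
$\theta=\pi/2-\beta'$, Proposition~\ref{P:POLAR} shows that its divergence
cannot be $\F_{-\beta}$. \qed


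\subsection{Proofs of the Corollaries}

For the regular polygon $x_j=\omega^j$ we have $X=Z_1$ and
\begin{equation}
\label{E:REG}
  (\Lambda_\alpha x)_j = 2\sin\frac{\pi}{n}\;e^{i(1-2/n)\alpha}x_j,
  \qquad
  Jy_j^\theta = e^{i\Theta}x_j,
  \qquad
  \Theta := \frac{\pi}{n}+\Big(1-\frac2n\Big)\theta.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{C:REGULAR}]
If $|\psi|\LS(1-2/n)\pi/2$, then the load is a positive multiple of $\F_\alpha$
with $\alpha=\psi/(1-2/n)$, and Theorem~\ref{T:MAIN} gives the claim. Suppose
that a stress $\MU$ of angle $\beta$ exists for a larger value of $|\psi|$.
Testing with the identity gives $n\cos\psi=\TRACE\MU(\R^2)\GS0$, so
$|\psi|\LS\pi/2$. By adding a positive multiple of the symmetric stress $\MU_0$
and rescaling, we can lower $|\psi|$ to $(1-2/n)\pi/2$. Since $\beta<\pi/2$,
this contradicts the case already treated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:NPOINT}]
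Let $\beta=\pi/2-\theta$. Up to a positive factor, the left-hand side of
\eqref{E:NPOINT} is $\sum_ju(x_j)\cdot(\Lambda_\beta x)_j$. This equals
$\int\langle Du,\MU_\beta\rangle$, because $\MU_\beta$ has compact support in
$\Omega$. If $u$ is $\theta$-sectorial, the integral is nonnegative by
\eqref{E:STRESS} and \eqref{E:SECTOR}.

Conversely, if $u$ satisfies \eqref{E:NPOINT}, then by rescaling so does the
linear map $A=Du(\xi)$, for each $\xi\in\Omega$. For $x_j=T\omega^j$ with
$T\in\R^{d\times2}$, formula \eqref{E:REG} turns the inequality into $\langle
A,TR_{(1-2/n)\beta}T^\T\rangle\GS0$. Letting $n\to\infty$, we obtain
\eqref{E:SECTOR}. Matrices $T$ of rank one show that $A^\SYM$ is positive
semidefinite.

The failure of \eqref{E:NPOINT} for larger angles is Theorem~\ref{T:MAIN}~(2).
For \eqref{E:THREE}, take the maps $u_m$ of the regular triangle, where
$\Theta=(\pi+\theta)/3$, and the points $x_j=\omega^{-j}$. The two sums in
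\eqref{E:THREE} converge to
$$
  3\sqrt3\cos\Big(\Theta+\frac\pi6\Big) = -3\sqrt3\sin\frac\theta3
  \quad\text{and}\quad
  3\sqrt3\cos\Big(\Theta-\frac\pi6\Big) = 3\sqrt3\sin\frac{\pi-\theta}{3},
$$
so equality holds in the limit. The example lifts to $\R^d$ as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:DET}]
Testing with $\nabla\Phi$ from \eqref{E:PHI} shows that $\MU$ is concentrated on
$P$. Now test with $u_m$ and use $\langle S,M\rangle\GS2\sqrt{\det S\,\det M}$
for symmetric positive semidefinite matrices. By \eqref{E:VALUES},
\eqref{E:INSIDE}, \eqref{E:REG} and Fatou's lemma,
$$
  n\cos\Theta = \lim_{m\to\infty}\int_{\R^2}\langle Du_m^\SYM,\MU\rangle
    \GS 2\cos\theta\int_{P^\circ}(p_\theta\circ X^{-1})\sqrt{\det M}\,dx.
$$
As $\theta\to\pi/2$ we have $p_\theta\to1$ pointwise and
$\cos\Theta/\cos\theta\to1-2/n$. A second application of Fatou's lemma gives
\eqref{E:DET}.

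The stress $\MU_0/(2\sin\frac\pi n)$ is admissible and absolutely continuous,
with total trace $n$. For it, \eqref{E:STRESS} and \eqref{E:FORM} with $\nu=1/n$
give
$$
  \frac{2\int\sqrt{\det M}\,dx}{\int\TRACE M\,dx}
    = \frac{2\int_\CC p_0\det DZ_1\,dA}{\int_\CC p_0\|DZ_1\|^2\,dA}
    = \frac{\int_0^\infty(K_{1-\nu}^2-K_\nu^2)\,r\,dr}
      {\int_0^\infty(K_{1-\nu}^2+K_\nu^2)\,r\,dr}
    = 1-\frac2n.
$$
In the last step we used $\int_0^\infty K_\mu(r)^2\,r\,dr=\pi\mu/(2\sin\pi\mu)$
for $0<\mu<1$; see \cite[6.576.4]{GR}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:CYCLIC}]
We may assume $\beta>0$. Take a nondegenerate triangle and its load
$\F:=\F_{-\pi/2}=\sum_{j=1}^3(x_{j+1}-x_j)\delta_{x_j}$. By Theorem~\ref{T:MAIN}
there is $u\in\MON_{\pi/2-\beta}(\R^d)$ with $\int u\cdot\F>0$. Define $g$ by
$g\varrho:=\F*\chi$, where $\chi\GS0$ is a mollifier with support so small that
$\int u\cdot g\,d\varrho>0$. By Proposition~\ref{P:POLAR}, the load $g\varrho$
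has no stress of angle $\beta$. An $n$-cyclically monotone map $f$ is also
$3$-cyclically monotone, and $(\xi,f(\xi))$ lies in the support of
$(\mathrm{id},f)\#\varrho$ for Lebesgue almost every $\xi$. Hence
$$
  \int_{\R^d}f\cdot g\,d\varrho
    = \int_{\R^d}\chi(\xi)\sum_{j=1}^3f(x_j+\xi)\cdot(x_{j+1}-x_j)\,d\xi \LS 0,
$$
and so $g\in\mathscr{K}_n^\perp$.

Suppose that a cone $C$ as in the statement exists, and let $B\in C$. Then the
density of $\DIV(\chi B)$ with respect to $\varrho$ lies in
$\mathscr{K}_n^\perp$. The linear maps $TR_{\pi/n}T^\T$ are $n$-cyclically
monotone, by Asplund's theorem. Testing with them gives $\langle
B,TR_{\pi/n}T^\T\rangle\GS0$ for all $T\in\R^{d\times2}$, which implies
$B\in\Sigma_{\pi/2-\pi/n}$. Every element of $\mathscr{K}_n^\perp$ would then
have a stress of angle $\pi/2-\pi/n$, contrary to the first part.
\end{proof}


\end{document}
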